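# The price of laziness in modular black-box optimization: a phase transition at smoothness three

Claude

*Autonomous unpublished manuscript*

## Abstract

In a pipeline of modules, changing an early variable forces every later module to be rerun, so a lazy optimizer reuses early settings as much as it can. We ask how few reruns a given regret requires, and whether being this lazy damages the regret. For Matérn-$\nu$ objectives in $D$ variables, the answer changes at $\nu=3$, whatever the dimension or the number of modules. For $\nu\le3$ laziness is free, and we determine the minimax movement regret for all costs and noise levels, up to logarithms. For $\nu>3$ laziness has a polynomial price: with noisy observations, the best regret exponent of a maximally lazy algorithm is exactly $\frac{2\nu+D-3}{3\nu+D-3}$. For two scalar modules we find the entire trade-off. For the squared exponential kernel, improving the exponent $2/3$ requires running the first module as often, in order, as an algorithm that ignores the modular structure.

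## 1 Introduction

Many systems tuned by Bayesian optimization are pipelines. Data is preprocessed, a model is trained, and its output is postprocessed. Since intermediate outputs can be stored, the cost of a query depends on the first module whose variables have changed.

Lin, Miano and Dyer [2021] formalized this setting through the *movement regret*, which adds the cost of reruns to the cumulative regret. Their algorithm LaMBO changes early variables reluctantly, and their bound contains a term of order $T^{2/3}$. They give no lower bound, so the value of modular structure was left undetermined.

There is a natural guess. To locate a minimum at resolution $1/n$, an algorithm must try about $n^P$ settings of the first $P$ variables. Nested loops over a grid use no more than this. One would therefore expect each module to pay only for the dimension of its own prefix, with the regret unaffected.

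We show that this guess is right exactly when the smoothness is at most three. The obstruction is a valley of the objective that runs obliquely across the modules. Staying on its floor requires constant retuning of early variables, so a lazy algorithm must sample its walls. A valley meets a fraction $1/n$ of the grid cells, and missing its floor by $1/n$ costs $1/n^2$. The resulting average loss is $n^{-3}$. This exceeds the loss $n^{-\nu}$ that exploration incurs anyway precisely when $\nu>3$. We prove that this loss is unavoidable and that no objective causes a larger one.

**Summary of Contributions.** (*i*) In Section 3 we give an elimination algorithm that uses the minimum order of reruns for all modules at once. (*ii*) In Section 4 we determine the minimax movement regret for $\nu\le3$, show that the formula fails for every $\nu>3$, and find the exact price of maximal laziness for every $\nu$. (*iii*) In Section 5 we treat all costs in the two-variable pipeline, and establish a $T^{2/3}$ barrier for the squared exponential kernel.

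## 2 Background and Related Work

### 2.1 Kernelized Optimization

The objective $f$ lies in the unit ball of the reproducing kernel Hilbert space (RKHS) of a kernel $k_0$ on $\mathcal X=[0,1]^D$. We normalize $k_0(\mathbf x,\mathbf x)=1$, so $|f|\le1$. For the Matérn kernel of smoothness $\nu$, the RKHS is the Sobolev space $H^s(\mathcal X)$ with $s=\nu+D/2$, under an equivalent norm [Wendland, 2005].

With noise and without switching costs, the minimax regret is $T^{(\nu+D)/(2\nu+D)}$ for this kernel and $\sqrt T$ for the squared exponential kernel, up to logarithms [Scarlett et al., 2017; Li and Scarlett, 2022].

### 2.2 Barycentric Spanners

Let $\mathcal V$ be a $d$-dimensional space of continuous functions and let $\mathcal E$ be compact. There are at most $d$ points $\mathbf e_i\in\mathcal E$ and functions $p_i\in\mathcal V$ such that, on $\mathcal E$,
$$|p_i|\le1\quad\text{and}\quad p=\sum_i p(\mathbf e_i)\,p_i\ \ \text{for all }p\in\mathcal V.\tag{1}$$
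This follows by maximizing an evaluation determinant and applying Cramer's rule [Awerbuch and Kleinberg, 2008]. We call the points a *spanner* of $\mathcal E$.

### 2.3 Related work

For module costs $c_m$, Lin et al. [2021] state the bound $\tilde O(\sum_m c_mT^{2/3}+\gamma_T\sqrt T)$, where $\gamma_T$ is the maximum information gain. They build on the slowly moving bandit of Koren et al. [2017]. Hard-to-change variables are also studied by Vellanki et al. [2017] in a batch model and by Pricopie et al. [2024] empirically.

When all switches are alike, Calandriello et al. [2022] obtain regret $\tilde O(\gamma_T\sqrt T)$ with $\tilde O(\gamma_T)$ switches. For a uniform switching cost $c$, Dorn et al. [2026] give the lower bound $c^{\nu/(\nu+D)}T^{D/(\nu+D)}$. Our Lemma 3 is the prefix version of that bump argument, which goes back to Bull [2011] and Scarlett et al. [2017]. These results involve only the full dimension $D$. The $T^{2/3}$ rate of Dekel et al. [2014] concerns adversarial losses, and the phase transitions of Simchi-Levi and Xu [2019] concern the switching budget for finitely many arms.

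Local polynomials were used for smooth optimization by Wang et al. [2018] and Liu et al. [2021]. Controlling the derivatives of a non-negative function near its zeros is an idea of Glaeser [1963] and Fefferman and Phong [1978]. Our additions are a summed estimate of this kind (Lemma 6) and a matching lower bound (Lemma 4).

## 3 Lazy Chebyshev Sweeps

### 3.1 Problem Setup

There are $N\ge2$ modules, and module $m$ has $D_m\ge1$ variables. Put $P_m=D_1+\dots+D_m$ and $D=P_N$. We write $x_1,\dots,x_D$ for the scalar coordinates of $\mathbf x$, and $\mathbf x_{1:m}$ for the *prefix* formed by the first $P_m$ of them.

In round $t\le T$, a possibly randomized algorithm queries $\mathbf x^t$ and observes $f(\mathbf x^t)$ plus independent $\mathcal N(0,\sigma^2)$ noise. Here $T\ge3$ and $\sigma\in[0,1]$. Module $m$ runs in the first round and whenever $\mathbf x_{1:m}$ changes. Let $S_m$ be its number of runs. With $f^*=\min f$, the regret and the movement regret are
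$$R=\sum_{t=1}^T\big(f(\mathbf x^t)-f^*\big),\qquad R^+=R+\sum_{m<N}c_mS_m .$$
The costs $c_m\in[0,T]$ absorb the weight $\lambda$ of Lin et al. and may depend on $T$. We write
$$\bar R=\sup_f\mathbb ER,\qquad \bar S_m=\sup_f\mathbb ES_m,\qquad \mathcal R^+=\inf_{\rm algorithms}\,\sup_f\mathbb ER^+ .$$

Constants, including those in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on the kernel and $D$. In statements that fix $\sigma$, they may also depend on $\sigma$.

### 3.2 Algorithm

**Step 1) Periodization.** Let $\psi(\mathbf z)=(\sin^2\pi z_1,\dots,\sin^2\pi z_D)$ and $F=f\circ\psi$. To query $\mathbf z$ is to query $\psi(\mathbf z)$. This classical Chebyshev substitution acts on each coordinate separately, so it respects the modules. It also removes the boundary, where $f$ could have a minimum with nonzero slope.

**Step 2) Sweeping.** Let $k=\lfloor\nu\rfloor+1$. The *nodes* of a closed cube $Q$ form the product grid with $k+1$ equally spaced points per side, endpoints included. Let $\hat F_Q$ be the polynomial of degree at most $k$ in each variable that interpolates the sample means at the nodes. Put
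$$q_r=1+\lfloor2\sigma^2r^{-2\nu}\log(2T^3)\rfloor,$$
and let $L$ be the constant in (4) below.

> **Algorithm 1: Sweep**
>
> 1. Input: a resolution $n=2^J\le T^{1/\nu}$. Initially, only $[0,1]^D$ is active.
> 2. For $j=0,\dots,J$, with $r=2^{-j}$:
>    - Visit the nodes of all active cubes in lexicographic order, querying each $q_r$ times.
>    - Let $\hat f$ be the least value of $\min_Q\hat F_Q$ over active $Q$, attained at $\hat{\mathbf z}$.
>    - Keep the cubes with $\min_Q\hat F_Q\le\hat f+2Lr^\nu$. Their dyadic children become the active cubes.
> 3. Query $\hat{\mathbf z}$ in all remaining rounds.

The algorithm halts whenever $T$ queries have been made.

## 4 Algorithmic Analysis

We first bound the regret of Sweep and then study reruns. The main results are Theorems 1 and 2. Proofs are in Supp. A.

**Assumption 1.** *The objective lies in the unit ball of the Matérn-$\nu$ RKHS, where $\nu>0$.*

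**Definition 1. Exploration Price.** *Let $\beta=\min\{\nu,3\}$ and $\Phi(n)=(1+\sigma^2n^{2\nu})\,n^{D-\beta}$.*

### 4.1 Optimization Accuracy

**Lemma 1. Regret of Sweep.** *Sweep satisfies*
$$\bar R\lesssim Tn^{-\nu}+\big(1+\Phi(n)\big)\log^2T .$$

**Remark 1.** Sweep samples every node of an active cube, even a node that is plainly bad. This is what makes it lazy. A cube of side $r$ can contain both a minimizer and a node with gap of order $r^2$, so a cube-by-cube analysis suffices only for $\nu\le2$. The exponent $3$ comes from showing that such cubes are rare.

### 4.2 Analysis of Cost Efficiency

**Lemma 2. Runs of Sweep.** *Sweep always has $S_m\lesssim n^{P_m}$ for every $m$.*

No algorithm of the same accuracy uses fewer runs, even without noise.

**Lemma 3. Unavoidable Runs.** *Let $m\le N$ and let $n\ge1$ be an integer. If $\bar S_m\le n^{P_m}/16$, then $\bar R\gtrsim Tn^{-\nu}$.*

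The next lemma shows that every algorithm that comes close to this number of runs must also pay the exploration price.

**Lemma 4. Valley Lower Bound.** *Let $\nu>3$ and $m<N$. Let $n$ and $K\ge3$ be positive integers with $K^s\le n^{\nu-2}$. If $\bar S_m\le Kn^{P_m}/144$, then*
$$\bar R\gtrsim\min\{Tn^{-\nu},\ K^{1-s}\Phi(n)\}.$$

To combine these results, define a statistical term and a cost term:
$$\mathcal R_0=1+T^{1-\frac\nu D}+\sigma^{\frac{2\nu}{2\nu+D}}T^{\frac{\nu+D}{2\nu+D}},\qquad \mathcal C=\sum_{m<N}c_m^{\frac{\nu}{\nu+P_m}}T^{\frac{P_m}{\nu+P_m}} .$$

**Theorem 1. Minimax Movement Regret.** *For every $\nu>0$, we have $\mathcal R^+\gtrsim\mathcal R_0+\mathcal C$. If $\nu\le3$, then uniformly in the horizon, the noise level and the costs,*
$$\mathcal R^+\lesssim\mathcal R_0\log^2T+\mathcal C .$$

For a regret exponent $\alpha\in(0,1)$, put $\theta=(1-\alpha)/\nu$. By Lemma 3, regret $T^\alpha$ requires at least order $T^{\theta P_m}$ runs of module $m$. The next theorem says exactly when this many suffice.

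**Theorem 2. Price of Laziness.** *Fix $\nu>0$, $\sigma\in[0,1]$ and $\alpha\in(0,1)$. Let*
$$\alpha^*=\frac{2\nu+D-\beta}{3\nu+D-\beta}\ \text{ if }\sigma>0,\qquad \alpha^*=\frac{D-\beta}{\nu+D-\beta}\ \text{ if }\sigma=0 .$$

*(a) If $\alpha\ge\alpha^*$, Sweep attains $\bar R\lesssim T^\alpha\log^2T$ with $S_m\lesssim T^{\theta P_m}$ for all $m$.*

*(b) If $\alpha<\alpha^*$, there is $\delta>0$ such that, for large $T$, every algorithm with $\bar R\le T^{\alpha+\delta}$ has $\bar S_m\ge T^{\theta P_m+\delta}$ for every $m<N$.*

*(c) If the costs satisfy $\mathcal C\asymp T^\alpha$, then $\mathcal R^+=T^{\alpha+o(1)}$ if and only if $\alpha\ge\alpha^*$.*

**Remark 2. The transition.** For $\sigma>0$,
$$\alpha^*=1-\frac{\nu}{2\nu+D+(\nu-3)_+}.$$
This is the unconstrained minimax exponent if and only if $\nu\le3$. By part (c), the upper bound of Theorem 1 therefore fails by a power of $T$ for every $\nu>3$ and every pipeline. As $\nu\to\infty$, the minimax exponent tends to $1/2$, while $\alpha^*$ tends to $2/3$.

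**Remark 3. Size of the saving.** The imaging pipeline of Lin et al. has module dimensions $(2,2,3)$. With these dimensions and $\nu=5/2$, Sweep attains the noisy minimax exponent using order $T^{1/6}$ runs of the first module and $T^{1/3}$ of the second. The total number of switches needed is of order $T^{7/12}$, up to logarithms. For fixed costs and fixed positive noise, $\mathcal C$ is of lower order than $\mathcal R_0$. The cost term matters when reruns are expensive or noise is small.

**Remark 4. Unknown costs.** The upper bound of Theorem 1 holds even if each run costs an arbitrary amount in $[0,c_m]$, revealed when paid, with $c_m$ unknown. Choose $n$ as for zero costs. If during phase $j$ the total paid exceeds $T2^{-j\nu}$, commit to the previous $\hat{\mathbf z}$, or to any point if $j=0$. The bound follows from Lemmas 1 and 2, because $\sum_mc_m\le\mathcal C$ and
$$\min\Big\{T2^{-j\nu},\ \sum_{m<N}c_m2^{jP_m}\Big\}\le\mathcal C .$$

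**Remark 5. Other hierarchies.** Suppose module $m$ reruns when a variable in an arbitrary nonempty set $I_m$ changes, as in a directed acyclic graph of modules. Sort the modules by decreasing cost and replace $I_m$ by $I_1\cup\dots\cup I_m$. This increases the cost of each round by a factor of at most $N$. Theorem 1 then applies with $P_m=|I_1\cup\dots\cup I_m|$ and constants depending also on $N$, since its proof does not need the $P_m$ to be distinct. Both extensions were raised by Lin et al.

## 5 Two Case Studies

### 5.1 All costs for two scalar modules

With one variable per module, the dependence on $K$ in Lemma 4 is also sharp. It produces a third regime.

**Theorem 3. Full Trade-off.** *Let $N=2$, $D_1=D_2=1$ and $\nu>3$, and fix $\sigma\in(0,1]$. Then, uniformly in $c_1\in[0,T]$,*
$$\mathcal R^+=T^{o(1)}\left(T^{\frac{\nu+2}{2\nu+2}}+\big(c_1^\nu T\big)^{\frac1{\nu+1}}+\big(c_1^{\nu^2}T^{3\nu-1}\big)^{\frac1{\nu^2+4\nu-1}}\right).$$

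The matching algorithm refines the shared grid. It pays for additional settings of the first module only in cells where that grid proves too costly, and along the boundary.

### 5.2 The squared exponential kernel

Lin et al. ran their experiments with the kernel $\exp(-|\mathbf x-\mathbf x'|^2/w^2)$. For its unit ball, the trade-off becomes a dichotomy.

**Theorem 4. The $T^{2/3}$ Barrier.** *Fix $\sigma\in(0,1]$ and let $\ell_T=\log T/\log\log T$.*

*(a) Regret $\tilde O(T^{2/3})$ is attainable with $S_m\lesssim\ell_T^{P_m}$ for all $m$.*

*(b) Every algorithm with $\bar S_1=o(\ell_T^D)$ has $\bar R\ge T^{2/3-o(1)}$.*

*(c) For each fixed integer $B\ge1$, regret $\tilde O(T^{1/2+1/(2B)})$ is attainable with $O(B\ell_T^D)$ switches in total.*

Parts (a) and (c) are standard constructions, included for comparison. Part (b) says that any regret exponent below $2/3$ forfeits the whole order-of-magnitude saving, even if the first module has only one variable.

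## 6 Discussion

Up to smoothness three, an optimizer can be maximally lazy and statistically optimal at once. Beyond three it must choose. All our lower bounds count distinct prefixes, so they also hold when every past output is cached. Our algorithms store one output per module.

We have not determined $\mathcal R^+$ in general when $\nu>3$, $D\ge3$ and $\mathcal C<T^{\alpha^*}$. We have also not optimized logarithmic factors or computation time.

# Supplementary Materials

## A Technical Preliminaries and Proofs

### A.1 Preliminaries

Our algorithms query in blocks, each of which repeats one point. Let $\mathcal G$ be the event that, in every block and for every $t$, the mean of the first $t$ observations has error at most
$$\rho_t=\sigma\sqrt{2\log(2T^3)/t}.$$
A Gaussian tail bound, conditional on the start of the block, and a union bound give $\mathbb P(\mathcal G)\ge1-1/T$. The complement adds $O(1)$ to $\mathbb ER$ and $\mathbb ES_m$, so we argue all upper bounds on $\mathcal G$. Note that $\rho_{q_r}\le r^\nu$.

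**Lemma 5. Smoothing.** *Under Assumption 1, let $g\in\{f,F\}$ and $0<r\le1$. There is a smooth $g_r$, periodic if $g=F$, with*
$$\|g-g_r\|_\infty\lesssim r^\nu,\qquad\|g_r\|_{C^k}\lesssim r^{\nu-k},\qquad\|g_r\|_{C^3}\lesssim r^{\beta-3}\log(2/r).$$
*In particular, on each cube of side $r$, the function $g$ is within $O(r^\nu)$ of a polynomial of degree less than $k$.*

*Proof.* Extend $f$ to $H^s(\mathbb R^D)$ with norm $O(1)$, and let $f_r$ keep the frequencies $|\xi|\le1/r$. By Cauchy–Schwarz,
$$\|f-f_r\|_\infty^2\lesssim\int_{|\xi|>1/r}|\xi|^{-2\nu-D}d\xi,\qquad \|f_r\|_{C^l}^2\lesssim\int_{|\xi|\le1/r}(1+|\xi|)^{2l-2\nu-D}d\xi .$$
This gives the bounds for $f$. For $F$, take $F_r=f_r\circ\psi$ and use the chain rule. The last claim is Taylor's theorem for $g_r$. ∎

The next lemma is the source of the exponent three.

**Lemma 6. Near-zero Cubes.** *Let $g\ge0$ be a $\mathbb Z^D$-periodic $C^3$ function whose third derivatives along unit vectors are at most $M$ in absolute value. Let $1/r$ be an integer, and divide $[0,1]^D$ into closed cubes of side $r$. Then*
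$$\sum_{Q:\ \min_Qg\le Mr^3}\ \max_Qg\ \lesssim\ Mr^{3-D}.$$

*Proof.* In each cube $Q$ of the sum, choose a point $\mathbf x_Q$ with $g(\mathbf x_Q)\le Mr^3$. Extend these choices periodically.

*One cube.* Write $\mathbf x=\mathbf x_Q$. For every $\mathbf v$, non-negativity and Taylor's theorem give
$$0\le g(\mathbf x+\mathbf v)\le g(\mathbf x+\mathbf v)+g(\mathbf x-\mathbf v)\le2Mr^3+\mathbf v^\top\nabla^2g(\mathbf x)\mathbf v+M|\mathbf v|^3/3.$$
Taking $|\mathbf v|=r$ shows that $\mathbf H=\nabla^2g(\mathbf x)+3Mr\mathbf I$ is positive semidefinite. Let $\lambda_Q=\mathbf H_{ii}$ be a largest diagonal entry, and call $i$ the *type* of $Q$. The seminorm $\|\mathbf v\|_{\mathbf H}=(\mathbf v^\top\mathbf H\mathbf v)^{1/2}$ is at most $\sqrt{\lambda_Q}\sum_l|v_l|$. Hence
$$\max_Qg\lesssim Mr^3+r^2\lambda_Q.\tag{2}$$

*Two cubes in a row.* Let $Q$ have type $i$. Let $\mathbf x+\mathbf v$ be the chosen point of another cube in the same row in direction $i$, with $t=v_i\ge2Dr$. The other coordinates of $\mathbf v$ are at most $r$ in absolute value. Therefore
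$$r\le|\mathbf v|\le2t,\qquad\|\mathbf v\|_{\mathbf H}\ge(t-Dr)\sqrt{\lambda_Q}\ge t\sqrt{\lambda_Q}/2 .$$
Put $u(\tau)=g(\mathbf x+\tau\mathbf v)$. For some $\tau\in[0,1]$,
$$u''(\tau)/4=u(0)+u(1)-2u(1/2)\le2Mr^3 .$$
Thus $u''(0)\le8Mr^3+M|\mathbf v|^3\le9M|\mathbf v|^3$, and so $\|\mathbf v\|_{\mathbf H}^2\le12M|\mathbf v|^3$. Comparing the two bounds on $\|\mathbf v\|_{\mathbf H}$ gives
$$\lambda_Q\le384\,Mt.\tag{3}$$

*Summation.* Fix $i$ and an infinite row in direction $i$. Split its cubes of type $i$ into classes by their position modulo $2D+1$. Each class is periodic with period $2D+1$ in $x_i$. Consecutive chosen points in a class have gaps $t\ge2Dr$, and these gaps sum to $2D+1$ over one period. By (3), the sum of $\lambda_Q$ over the type-$i$ cubes in a unit length of the row is $O(M)$.

There are $r^{1-D}$ rows in each direction, so $\sum_Q\lambda_Q\lesssim Mr^{1-D}$. Summing (2) over at most $r^{-D}$ cubes finishes the proof. ∎

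Our lower bounds on reruns use the following change of measure.

**Lemma 7. Hidden Minimum.** *Let $f_0$ and $f_b=f_0-g_b$, for $b$ in a finite set $\mathcal B$, lie in the unit ball. Suppose $\min f_0=0$ and $\min f_b\le-\epsilon<0$. Put $\chi_b=g_b^2/(g_b^2+\sigma^2)$, with $0/0=0$. Suppose there are sets $Z_b$, called cores, such that:*

1. *$f_b\ge0$ outside $Z_b$;*
2. *each slice $\{\mathbf x:\mathbf x_{1:m}=\mathbf u\}$ meets at most $\kappa$ cores;*
3. *$\sum_{b:\,\mathbf x\notin Z_b}\chi_b(\mathbf x)\le Af_0(\mathbf x)$ for all $\mathbf x$.*

*If $\bar S_m\le|\mathcal B|/(16\kappa)$, then $\bar R\ge\min\{T\epsilon/2,\ |\mathcal B|/(64A)\}$. The second term is infinite when $A=0$.*

*Proof.* We may assume $A\,\mathbb E_0R\le|\mathcal B|/64$. Let $p_b$ be the probability under $f_0$ of ever querying $Z_b$, and let
$$W_b=\mathbb E_0\sum_t\chi_b(\mathbf x^t)\mathbf 1\{\mathbf x^t\notin Z_b\}.$$
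At most $S_m$ distinct prefixes are used, so $\sum_bp_b\le|\mathcal B|/16$. Condition 3 gives $\sum_bW_b\le|\mathcal B|/64$. Hence some $b$ has $p_b+4W_b\le1/8$.

Let $Z=Z_b\cup\{|g_b|>\sigma\}$. Since $\chi_b>1/2$ on the second set, the probability under $f_0$ of querying $Z$ is at most $p_b+2W_b\le1/8$.

Stop the interaction when a point of $Z$ is first selected, before its value is observed. Outside $Z$, the Kullback–Leibler divergence between the two observation laws is at most $\chi_b$. It is zero if $\sigma=0$. By the chain rule, the stopped transcripts under $f_0$ and $f_b$ have divergence at most $W_b\le1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$.

So under $f_b$ the algorithm avoids $Z$ with probability at least $3/4$. On that event, every round has regret at least $\epsilon$. ∎

### A.2 Proofs for Section 4

**Proof of Lemma 1.** Interpolation reproduces polynomials of degree less than $k$, and its norm does not depend on the size of the cube. By Lemma 5 there is a constant $L$ such that, on $\mathcal G$, every active cube satisfies
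$$\max_Q|\hat F_Q-F|\le Lr^\nu.\tag{4}$$
By induction, a cube containing a minimizer is always kept, and so $|\hat f-f^*|\le Lr^\nu$. It follows that $F(\hat{\mathbf z})-f^*\le2Lr^\nu$, and that every kept cube has $\min_QF-f^*\le4Lr^\nu$.

Apply Lemma 6 to $g=F_r-f^*+Cr^\nu$, where $C$ is large enough that $g\ge F-f^*$. Take $M=C'r^{\beta-3}\log(2/r)$. For large $C'$, this bounds the third derivatives of $g$. Since $r^\nu\le r^\beta$, every kept cube also has $\min_Qg\le Mr^3$. Hence
$$\sum_{Q\text{ kept}}\max_Q(F-f^*)\lesssim r^{\beta-D}\log(2/r).$$

The next phase queries $O(1)$ nodes in each kept cube, $q_{r/2}$ times each. Phase $0$ costs $O(\log T)$, and the final step costs $O(Tn^{-\nu})$. Since $J\lesssim\log T$, the other phases together cost at most a constant times
$$\log T\sum_{j=1}^J\big(1+\sigma^22^{2\nu j}\log T\big)2^{j(D-\beta)}\lesssim\big(1+\Phi(n)\big)\log^2T.\qquad∎$$

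**Proof of Lemma 2.** In phase $j$, each coordinate of a node takes one of $k2^j+1$ values. In lexicographic order, equal prefixes are consecutive. Thus $S_m\le1+\sum_{j\le J}(k2^j+1)^{P_m}\lesssim n^{P_m}$. ∎

For the lower bounds, fix $\varphi\in C_c^\infty((-\frac12,\frac12)^D)$ with $0\le\varphi\le\varphi(0)=1$. Define the bumps
$$g_b(\mathbf x)=\epsilon\,\varphi(n(\mathbf x-b)),\qquad\epsilon=an^{-\nu}.$$
Each is supported in the open cube $Q_b$ of side $1/n$ centered at $b$. By scaling, $\|\varphi(n\,\cdot)\|_{H^s}\lesssim n^\nu$. We fix $a\in(0,1]$ small enough that $\|g_b\|\le1/2$ in the RKHS. Since $\|\sin^2\pi(Kx_1-x_D)\|_{H^s(\mathcal X)}\lesssim K^s$, we may also assume that the function (5) below has norm at most $1/2$.

**Proof of Lemma 3.** Take $f_0=0$ and one bump in each of the $n^D$ grid cubes. Apply Lemma 7 with $Z_b=Q_b$, $\kappa=n^{D-P_m}$ and $A=0$. ∎

**Proof of Lemma 4.** Take the plane wave
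$$f_0(\mathbf x)=aK^{-s}\sin^2\pi(Kx_1-x_D).\tag{5}$$
Let $\mathcal B$ consist of the points $b$ with
$$b_2,\dots,b_D\in\Big\{\frac{i-1/2}{n}:1\le i\le n\Big\},\qquad b_1=\frac{l+b_D}{K},\quad l\in\{1,\dots,K-2\}.$$
These points are zeros of $f_0$. The hypothesis implies $K\le n$, so the cubes $Q_b$ are disjoint and lie in $\mathcal X$. Also $|\mathcal B|\ge Kn^{D-1}/3$. Define the cores
$$Z_b=\{\mathbf x\in Q_b:\operatorname{dist}(Kx_1-x_D,\mathbb Z)<1/n\}.$$

On $Q_b\setminus Z_b$ we have $f_0\ge4aK^{-s}n^{-2}\ge\epsilon$. This gives condition 1 of Lemma 7. It also gives condition 3 with
$$A=\frac{\epsilon^2}{\epsilon^2+\sigma^2}\cdot\frac{K^sn^2}{4a},\qquad\text{so that}\qquad\frac{|\mathcal B|}{A}\gtrsim K^{1-s}\Phi(n).$$

For condition 2, fix a prefix $\mathbf x_{1:m}$. It includes $x_1$ and excludes $x_D$. To lie in a core, $x_D$ must be within $1/n$ of $Kx_1$ modulo $1$. This leaves at most three values of $b_D$, and for each of them at most one $l$. The coordinates $b_2,\dots,b_{P_m}$ are also determined. So we may take $\kappa=3n^{D-1-P_m}$. Then $|\mathcal B|/(16\kappa)\ge Kn^{P_m}/144$, and Lemma 7 applies. ∎

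**Proof of Theorem 1.** *Lower bound.* We treat each term separately.

For $c_m>0$, use Lemma 3 with $n=\lceil(T/c_m)^{1/(\nu+P_m)}\rceil$. It gives $\mathcal R^+\gtrsim\min\{c_mn^{P_m},Tn^{-\nu}\}$, which has the order of the $m$-th term of $\mathcal C$.

Since $S_N\le T$, Lemma 3 with $m=N$ and $n=\lceil(16T)^{1/D}\rceil$ gives $\bar R\gtrsim T^{1-\nu/D}$. Given two fixed disjoint bumps, the first query misses one of them with probability at least $1/2$, so $\bar R\gtrsim1$.

For $\sigma>0$ we use the standard argument of Scarlett et al. [2017]. Take $n=\lceil8(T/\sigma^2)^{1/(2\nu+D)}\rceil$. Under $f=0$, some grid cube $Q_b$ receives at most $Tn^{-D}$ queries in expectation. It therefore receives more than $T/2$ with probability at most $1/4$. The divergence between the transcripts under $0$ and $-g_b$ is at most $Tn^{-D}\epsilon^2/(2\sigma^2)\le1/16$. By Pinsker's inequality, the regret under $-g_b$ is at least $T\epsilon/4$. This has the order of the last term of $\mathcal R_0$.

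*Upper bound.* Let $W=\min\{T,\mathcal R_0+\mathcal C\}$, so $W\asymp\mathcal R_0+\mathcal C$. Let $n$ be the largest power of two with $n\le(T/W)^{1/\nu}$. Then $Tn^{-\nu}\asymp W$. Comparing $W$ with each of its terms gives
$$c_mn^{\nu+P_m}\lesssim T,\qquad n^D\lesssim T,\qquad\sigma^2n^{2\nu+D}\lesssim T .$$
These imply
$$c_mn^{P_m}\lesssim\mathcal C,\qquad n^{D-\nu}+\sigma^2n^{\nu+D}\lesssim\mathcal R_0.\tag{6}$$
For $\nu\le3$, the second expression is $\Phi(n)$. Lemmas 1 and 2 finish the proof. ∎

**Proof of Theorem 2.** We have $\Phi(n)\asymp n^\phi$, where $\phi=2\nu+D-\beta$ if $\sigma>0$ and $\phi=D-\beta$ if $\sigma=0$. In both cases $\alpha^*=\phi/(\nu+\phi)$. So $\alpha\ge\alpha^*$ if and only if $\theta\phi\le\alpha$.

(a) Apply Lemmas 1 and 2 with $n\asymp T^\theta$.

(b) If $\nu\le3$, Theorem 1 with zero costs gives $\bar R\gtrsim T^{\alpha^*}$. For small $\delta$, no algorithm then meets the hypothesis.

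If $\nu>3$, take $n=\lceil T^{\theta-\tau}\rceil$ and $K=\lceil T^{\tau D}\rceil$. Since $\theta\phi>\alpha$ and $P_m\le D-1$, for small $\tau>0$ and large $T$ we have
$$K^s\le n^{\nu-2},\qquad Kn^{P_m}\ge T^{\theta P_m+\tau},\qquad\min\{Tn^{-\nu},K^{1-s}\Phi(n)\}\gtrsim T^{\alpha+\tau}.$$
Lemma 4 gives the claim with $\delta=\tau/2$.

(c) The $m$-th term of $\mathcal C$ equals $T^\alpha(c_mT^{\theta P_m-\alpha})^{\nu/(\nu+P_m)}$. Thus $\mathcal C\asymp T^\alpha$ means that $\max_mc_mT^{\theta P_m}\asymp T^\alpha$. The claim now follows from (a), (b) and $\mathcal R^+\gtrsim\mathcal C$. ∎

### A.3 Proof of Theorem 3

Here $D=2$ and $s=\nu+1$. We work directly with $\Delta=f-f^*$, without periodization. Extend $f$ to $H^s(\mathbb R^2)$ with norm $O(1)$. For a square $Q$, let $3Q$ be its concentric triple, and let $\lambda_Q=\sup_{3Q}\|\nabla^2f\|$, which is $O(1)$. Call $Q$ *interior* if $3Q\subset\mathcal X$.

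We first count strongly curved near-optimal squares, using a scale-by-scale argument in the manner of Yomdin [1983].

**Lemma 8. Curved Squares.** *Fix $L',\eta>0$ and let $\lambda\ge r^{\nu-2}$. The number of interior dyadic squares of side $r$ with $\min_Q\Delta\le L'r^\nu$ and $\lambda_Q\ge\lambda$ is at most $C_{L',\eta}\,r^{-1-\eta}\lambda^{-1/(\nu-1)}$.*

*Proof.* Call these squares *marked*. We may assume that one exists, so $\lambda\lesssim1$. In a marked square, take $\mathbf x$ with $\Delta(\mathbf x)\le L'r^\nu$. Moving a distance $r$ against the gradient gives $0\le L'r^\nu-r|\nabla f(\mathbf x)|+\lambda_Qr^2/2$. Hence
$$|\nabla f(\mathbf x)|\lesssim r\lambda_Q.\tag{7}$$

We use two standard facts.

First, let $\Omega$ be a dyadic square of side $h$, and let $\mu_\Omega$ be the $H^s$ seminorm of $f$ on $3\Omega$. At each scale, $\sum_\Omega\mu_\Omega^2\lesssim1$. The Bramble–Hilbert lemma [Dupont and Scott, 1980] and Sobolev embedding give a polynomial $p$ of degree less than $s$ with
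$$\sup_{3\Omega}\|\nabla^l(f-p)\|\lesssim\mu_\Omega h^{\nu-l},\qquad l=1,2.\tag{8}$$

Second, the $\varrho$-neighborhood of the zero set of a nonzero polynomial of bounded degree has area $O(\varrho)$ in the unit square [Wongkew, 1993]. So the zero set meets at most $C_1B$ closed cells of a $B\times B$ grid, where $C_1\ge2$ does not depend on $B$. By compactness of the unit sphere of polynomials, the same cell count holds for $\{|\nabla p|\le\zeta'\sup|\nabla p|\}$ whenever $\nabla p\not\equiv0$, for some $\zeta'=\zeta'(B)>0$.

Fix a power of two $B$ with $B^\eta\ge C_1$, and then a sufficiently small $\zeta\in(0,1)$. Call $\Omega$ *rough* if $\mu_\Omega h^{\nu-2}>\zeta\lambda$.

Suppose that $\Omega$ is not rough, contains a marked square, and has $h\ge r/\zeta$. Then $\lambda_\Omega\ge\lambda$, and (8) gives $\sup_{3\Omega}\|\nabla^2p\|\ge\lambda_\Omega/2$. By equivalence of norms on polynomials, $\sup_\Omega|\nabla p|\gtrsim h\lambda_\Omega$. By (7) and (8), every marked square in $\Omega$ contains a point where $|\nabla p|\lesssim\zeta h\lambda_\Omega$. Hence at most $C_1B$ of the $B^2$ subsquares of $\Omega$ contain a marked square.

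If $r>\zeta$, the lemma is trivial. Otherwise let $h_i=B^{-i}$, and let $I$ be the largest index with $h_I\ge r/\zeta$. At scale $h_i$, let $u_i$ count the squares that contain a marked square, and let $v_i$ count the rough squares. We have shown that
$$h_{i+1}u_{i+1}\le C_1h_iu_i+Bh_iv_i\qquad(i<I).$$
With constants now depending on $B$ and $\zeta$,
$$h_iv_i\lesssim\min\{h_i^{-1},\ \lambda^{-2}h_i^{2\nu-3}\}\le\lambda^{-1/(\nu-1)} .$$
Also $u_0=1\lesssim\lambda^{-1/(\nu-1)}$. Iterating gives $h_Iu_I\lesssim C_1^I\lambda^{-1/(\nu-1)}\le r^{-\eta}\lambda^{-1/(\nu-1)}$. Each square at scale $h_I$ contains at most $(B/\zeta)^2$ marked squares, and $h_I\ge r$. ∎

**Lemma 9. Refined Sweeps.** *For $n=2^J\le T$, an integer $K\ge1$ and $\eta>0$, some algorithm has*
$$\bar S_1\lesssim_\eta Kn^{1+\eta},\qquad\bar R\lesssim_\eta Tn^{-\nu}+\big(n^{\nu+2}+K^{-\nu}n^{2\nu-1+\eta}\big)\log T .$$

*Proof.* The algorithm runs phases $j=0,\dots,J$, with $r=2^{-j}$. At the start of a phase it holds a compact set $\mathcal E$ containing a minimizer, and a number $\hat f$, such that
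$$\Delta\le L'r^\nu\text{ on }\mathcal E,\qquad|\hat f-f^*|\le L'r^\nu .$$
Initially $\mathcal E=\mathcal X$ and $\hat f=0$. The constant $L'\ge2$ is fixed below.

*Designs.* Let $\mathcal V$ be the polynomials of degree at most $k$ in each variable. Each dyadic square $Q$ of side $r$ that meets $\mathcal E$ has two designs.

- The *private* design is a spanner of $\mathcal E\cap Q$.
- For the *shared* design, split $Q$ into $K^2$ subsquares. Collect the nodes of those that meet $\mathcal E$, and take a spanner of this set.

Each design has $O(1)$ points. If its values are known to within $r^\nu$, substituting them in (1) estimates $f$ on $\mathcal E\cap Q$ to within $L''r^\nu$, for a constant $L''$. To see this, compare the estimate with the polynomial from Lemma 5. For the shared design, (1) bounds their difference at all collected nodes, and interpolation then bounds it on the subsquares.

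*Sampling.* Put
$$\lambda^*=\max\{K^{1-\nu},r^{\nu-2}\},\qquad\delta=2L'r^\nu+2\lambda^*r^2/K^2 .$$
Visit the shared points of the interior squares in lexicographic order, querying each $q_r$ times. Abort a block as soon as its running mean minus $\rho_t$ exceeds $\hat f+L'r^\nu+\delta$. Then query the private designs, $q_r$ times per point, of all squares that are not interior or had an aborted block.

Let the new $\hat f$ be the least estimated value. Keep the points of each $\mathcal E\cap Q$ whose estimate is at most $\hat f+2L''r^\nu$. The invariants persist if $L'\ge2^{\nu+2}L''$. After phase $J$, commit to any point of $\mathcal E$.

*Runs.* A shared point $\mathbf y$ of an interior square is within $\sqrt2r/K$ of some $\mathbf x\in\mathcal E\cap Q$. Therefore
$$\Delta(\mathbf y)\le\Delta(\mathbf y)+\Delta(2\mathbf x-\mathbf y)\le2L'r^\nu+2\lambda_Qr^2/K^2.\tag{9}$$
An abort implies $\Delta(\mathbf y)>\delta$, and hence $\lambda_Q>\lambda^*$. By Lemma 8, this happens in $O(Kr^{-1-\eta})$ squares. There are $O(1/r)$ non-interior squares, and the shared points use $O(K/r)$ values of $x_1$. Summing over phases bounds $\bar S_1$.

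*Regret.* If $\Delta(\mathbf y)\ge2\delta+4L'r^\nu$, the block is aborted once $\rho_t<\Delta(\mathbf y)/4$. Its regret is then $O(\log T/\Delta(\mathbf y))=O(q_rr^\nu)$. Together with (9), this shows that every shared block costs at most a constant times
$$q_r\big(r^\nu+\min\{\lambda_Q,\lambda^*\}\,r^2/K^2\big).$$
Each private block costs $O(q_rr^\nu)$. By Lemma 8, summing over the interior squares that meet $\mathcal E$,
$$\sum_Q\min\{\lambda_Q,\lambda^*\}\lesssim r^{\nu-4}+r^{-1-\eta}\int_0^{K^{1-\nu}}\lambda^{-\frac1{\nu-1}}d\lambda\lesssim r^{\nu-4}+r^{-1-\eta}K^{2-\nu}.$$
So the phase costs $O\big((r^{-\nu-2}+K^{-\nu}r^{1-2\nu-\eta})\log T\big)$. Sum over phases and add $O(Tn^{-\nu})$ for the final step. ∎

**Proof of Theorem 3.** The first two terms in the statement have the orders of $\mathcal R_0$ and $\mathcal C$. Call the third term $\mathcal M$, and note that $\mathcal M\le T$. If $n\asymp(T/W)^{1/\nu}$ and $K\asymp W/(c_1n)$, substitution gives
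$$K^{-\nu}n^{2\nu-1}\asymp W\,(\mathcal M/W)^{\nu+4-1/\nu}.\tag{10}$$

For the upper bound, let $W=\min\{T,\mathcal R_0+\mathcal C+\mathcal M\}$. Take a power of two $n\asymp(T/W)^{1/\nu}$. Take $K=\lceil W/(c_1n)\rceil$, or $K=n$ if $c_1=0$. As in (6), $c_1n+n^{\nu+2}\lesssim W$, so $c_1Kn\lesssim W$. Lemma 9 and (10) give $\mathcal R^+\lesssim_\eta WT^\eta\log T$ for every $\eta>0$.

For the lower bound, Theorem 1 suffices unless $\mathcal M\ge C_2(\mathcal R_0+\mathcal C)$ for a large constant $C_2$. In that case take $W=\mathcal M$, $n=\lceil(T/W)^{1/\nu}\rceil$ and $K=\lfloor W/(c_1n)\rfloor$. As in (6), $c_1n+n^{\nu+2}\lesssim\mathcal M/C_2$. Hence $K\ge3$, and (10) gives $K^{-\nu}n^{2\nu-1}\ge n^{\nu+2}$. Thus $K^\nu\le n^{\nu-3}$, which implies $K^{\nu+1}\le n^{\nu-2}$. Lemma 4 now gives
$$\mathcal R^+\gtrsim\min\{c_1Kn,\ Tn^{-\nu},\ K^{-\nu}n^{2\nu-1}\}\asymp\mathcal M.\qquad∎$$

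### A.4 Proof of Theorem 4

Let $G(\mathbf x)=e^{-|\mathbf x|^2/w^2}$. Expanding $e^{2\langle\mathbf x,\mathbf x'\rangle/w^2}$ shows that the unit ball consists of the functions
$$G(\mathbf x)\sum_\gamma a_\gamma\mathbf x^\gamma\quad\text{with}\quad\sum_\gamma\gamma!\,(w^2/2)^{|\gamma|}a_\gamma^2\le1,\tag{11}$$
where $\gamma$ ranges over multi-indices.

**Parts (a) and (c).** Let $n=\lceil3\ell_T\rceil$. By Cauchy–Schwarz, the terms of degree at least $n$ contribute at most
$$\Big(\sum_{j\ge n}(2D/w^2)^j/j!\Big)^{1/2}\le1/T$$
for large $T$. So $f$ is within $1/T$ of $\mathcal V=\mathcal V_1^{\otimes D}$, where $\mathcal V_1=\{e^{-x^2/w^2}p(x):\deg p<n\}$. By (1), sampling each point of a spanner $t$ times estimates $f$ on the spanned set to within $n^D\rho_t+(n^D+1)/T=\tilde O(t^{-1/2})$.

For (a), take a spanner of $[0,1]$ for $\mathcal V_1$. Its $D$-fold product is a spanner of $\mathcal X$ for $\mathcal V$. Visit it in lexicographic order with $t=\lceil T^{2/3}\rceil$, and commit to the minimizer of the estimate. Then $S_m\le n^{P_m}+1$ and the regret is $\tilde O(T^{2/3})$.

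For (c), in phase $i=1,\dots,B$ sample a spanner of the surviving set with $t=\lceil T^{i/B}\rceil$. Discard the points whose estimate exceeds the least estimate by more than twice the error bound. Phase $i$ has regret $\tilde O(T^{i/B}\,T^{-(i-1)/(2B)})$ and uses at most $n^D$ points. The horizon is exhausted by the end of phase $B$.

**Part (b).** Let $n\ge2$ be the least integer with $n^D\ge16\bar S_1$. Then $n=o(\ell_T)$, so $n\log n=o(\log T)$. We construct an objective with $n^D$ minimizers, no two of which share a first coordinate.

Use the sheared coordinates
$$y_1=x_1-\sum_{i\ge2}n^{1-i}x_i,\qquad y_i=x_i\quad(i\ge2).$$
For $b\in\mathcal B=\{0,\frac1n,\dots,\frac{n-1}n\}^D$, let $\mathbf z_b\in\mathcal X$ be the point with $\mathbf y=b$. Its first coordinate is $z_{b,1}=\sum_in^{1-i}b_i$, and these are distinct multiples of $n^{-D}$. The cores
$$Z_b=\{\mathbf x:|x_1-z_{b,1}|<n^{-D}/2\}$$
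therefore satisfy condition 2 of Lemma 7 with $m=1$ and $\kappa=1$. Define
$$\omega(t)=\prod_{j=0}^{n-1}\Big(t-\frac jn\Big),\qquad U=G\sum_{i=1}^D\omega(y_i)^2,\qquad V_b=G\prod_{i=1}^D\Big(\frac{\omega(y_i)}{y_i-b_i}\Big)^2 .$$

The polynomials $U/G$ and $V_b/G$ have degree at most $2Dn$, and the absolute values of their coefficients sum to at most $D3^{2Dn}$. Also $V_b(\mathbf z_b)\ge e^{-D/w^2}n^{-2Dn}$. Since $x_1-z_{b,1}=\sum_in^{1-i}(y_i-b_i)$, outside $Z_b$ some $i$ has $|y_i-b_i|\ge n^{-D}/4$. Hence $V_b\le16n^{2D}3^{2Dn}U$ there.

By (11), there is thus a constant $C_0$ such that $\Lambda=n^{C_0n}$ satisfies
$$\|U\|\le\Lambda,\qquad\|V_b\|\le\Lambda,\qquad V_b(\mathbf z_b)\ge1/\Lambda,\qquad V_b\le\Lambda U\text{ outside }Z_b .$$

Take $f_0=U/(2\Lambda)$ and $g_b=T^{-1/3}V_b/(2\Lambda^2)$. Then $f_0$ and $f_0-g_b$ lie in the unit ball, and $f_0$ vanishes at every $\mathbf z_b$. We have $0\le g_b\le T^{-1/3}$ everywhere, and $g_b\le T^{-1/3}f_0$ outside $Z_b$. So Lemma 7 applies with $\epsilon=T^{-1/3}/(2\Lambda^3)$ and $A=n^DT^{-2/3}/\sigma^2$. Since $\Lambda=T^{o(1)}$, it gives
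$$\bar R\ge\min\Big\{\frac{T^{2/3}}{4\Lambda^3},\ \frac{\sigma^2T^{2/3}}{64}\Big\}=T^{2/3-o(1)}.\qquad∎$$
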